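# Incomparability of geodesic, chordal and other angular costs for small 2D pose-graph SLAM problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Zhao, Zhao and Huang studied a 2D pose graph with three poses, perfect measurements and spherical covariance. They proved that geodesic cost has suboptimal local minima, while chordal cost has a unique minimum. We show that this ordering does not extend. If the loop closure is measured in the opposite direction, there are explicit 3-pose problems where *geodesic* cost has a unique minimum and *chordal* cost has a suboptimal one. We then consider all symmetric angular penalties that are nondecreasing in the size of the error and have a Lipschitz derivative on $[-\pi,\pi]$. For any two distinct such penalties, we construct a problem on a fixed 5-pose graph where the first has exactly one local minimum and the second has a suboptimal one. The examples have perfect measurements and a common spherical covariance, and they persist under sufficiently small noise. Chaining them gives one minimum against exponentially many.

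*Keywords* — Pose-graph SLAM, local minima, orientation error

## I. INTRODUCTION

Pose-graph SLAM estimates a trajectory by minimizing a nonconvex sum of position and orientation errors. The designer must choose how an orientation error is penalized. The usual choices in 2D are geodesic distance, which wraps the angle difference, and chordal distance, which subtracts rotation matrices. Iterative solvers can stop at any local minimum, so one would like a penalty that never produces more local minima than its competitors.

The evidence so far favors chordal cost. Wang et al. [2] found it better behaved in a feature-based problem with two poses, and Aloise and Grisetti [3] observed larger convergence basins on 3D benchmarks. The work closest to ours is that of Kong et al. [1], who treat three poses with measurements $(0,1),(1,2),(0,2)$. For perfect measurements and spherical covariance, they prove that geodesic cost has at least two suboptimal local minima and chordal cost has none. They propose the $n$-pose case as future work.

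Chordal cost is known to have suboptimal minima on other graphs, such as the twisted states of orientation-only problems on long rings [4]. Those states are minima of geodesic cost too, so they do not reverse the comparison. Other results give optimality certificates [5], benign landscapes after relaxation or under spectral conditions [6], [7], and uniqueness near the ground truth under small noise [8]. All of these concern chordal cost alone.

For orientation-only problems with perfect measurements, a best penalty does exist. Given a bound on the number of nodes, Sarlette and Sepulchre [9] reshape the penalty so that agreement is the only stable configuration on every connected graph. Tron et al. [10] obtain a similar result on $SO(3)$.

This paper shows that once positions are included, no penalty is best, and no two penalties can even be ordered. We know of no earlier result of this kind. We keep the perfect measurements and common spherical covariance of [1], and prove the following.

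- Both noise-free conclusions of [1] can be reversed on three poses, by measuring $(2,0)$ instead of $(0,2)$ and choosing an explicit ground truth (Theorem 1).
- For any two distinct penalties in the class of Section II-A, there is a 5-pose problem where the first has a unique local minimum and the second does not. Under a nondegeneracy condition met by geodesic and chordal cost, there is also a 6-pose example in which every measurement points from a lower to a higher index (Theorem 2).
- Given any finite list of such penalties, any chosen one has a single local minimum on a family of problems where all the others have exponentially many (Corollary 1).

Section II formulates the problem. Section III compares geodesic and chordal cost, and Section IV compares arbitrary penalties. Section V discusses the examples, and Section VI concludes. The proofs are in the appendix.

## II. FORMULATION OF THE PLANAR POSE-GRAPH PROBLEM

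### A. Notation and conventions

We identify the plane with $\mathbb C$. A *second-order point* of a smooth function is a point with zero gradient and positive semidefinite Hessian.

A *penalty* is an even, $2\pi$-periodic function $\rho$ with $\rho(0)=0$ that is nondecreasing on $[0,\pi]$ and whose restriction to $[-\pi,\pi]$ has a Lipschitz derivative. It may have a corner at $\pi$. Examples are the geodesic and chordal penalties
$$\rho_{\rm g}(\theta)=\operatorname{wrap}(\theta)^2,\qquad \rho_{\rm c}(\theta)=2-2\cos\theta,$$
the quaternion penalty $8-8|\cos(\theta/2)|$, and Huber or Cauchy functions of the wrapped angle. Since $\rho'$ can only jump downwards, every penalty satisfies, for some $\Lambda$,
$$\rho(\theta+t)+\rho(\theta-t)-2\rho(\theta)\le\Lambda t^2. \tag{1}$$

A penalty is *regular* if it is $C^2$ on $[-\pi,\pi]$, $\rho''(0)>0$, $\rho'>0$ on $(0,\pi)$, and either $\rho'(\pi^-)>0$ or $\rho''(\pi^-)<0$. Both $\rho_{\rm g}$ and $\rho_{\rm c}$ are regular.

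### B. The $n$-pose problem

Pose $j$ has position $p_j$ and orientation $\phi_j$. Measurements $(p_{jk},\phi_{jk})$ are indexed by a set $\mathcal I$ of ordered pairs. The underlying graph is connected, and each pair of poses is measured at most once. The cost is
$$F_\rho=\frac1{\sigma^2}\sum_{(j,k)\in\mathcal I}\Big(|p_{jk}-e^{-i\phi_j}(p_k-p_j)|^2+\rho(\phi_k-\phi_j-\phi_{jk})\Big). \tag{2}$$
The choices $\rho_{\rm g}$ and $\rho_{\rm c}$ give the two costs of [1]. The value of $\sigma$ does not affect the minima, so we set $\sigma=1$. Minima are counted modulo periodicity and rigid motions, which allows us to fix any one pose.

A problem is *ideal* if its measurements come exactly from ground truth poses $(q_j,\phi_j^\circ)$ with distinct positions. We say that $\rho_1$ *beats* $\rho_2$ on a problem if $F_{\rho_1}$ has exactly one local minimum and $F_{\rho_2}$ has a suboptimal local minimum. It does so *robustly* if this remains true under all sufficiently small changes of the measurements.

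### C. Dimensionality reduction

We eliminate positions as in [1], [11], using the complex notation of [12]. Let $\theta_j=\phi_j-\phi_j^\circ$, $\Theta=(\theta_j)$ and $z_j=e^{i\theta_j}$.

**Lemma 1.** For an ideal problem, the local minima of $F_\rho$ correspond one-to-one, with equal costs, to those of $f_\rho=T+W_\rho$, where
$$T(\Theta)=\min_p\sum_{\mathcal I}|p_k-p_j-z_j(q_k-q_j)|^2,\qquad W_\rho(\Theta)=\sum_{\mathcal I}\rho(\theta_k-\theta_j).$$
Moreover, $T=z^*Qz$ for a Hermitian $Q\succeq0$ with $Q\mathbf 1=0$.

The ground truth orientations have dropped out, so they are arbitrary in all our examples. Multiplying every $q_j$ by $L$ multiplies $T$ by $L^2$. The same reduction applies with noise, which changes $T$ smoothly and shifts the arguments of $\rho$.

## III. COMPARING GEODESIC AND CHORDAL COST ON THREE POSES

### A. A triangle with two long sides

Let
$$\mathcal I_3=\{(0,1),(1,2),(2,0)\},\qquad q_0=0,\quad q_1=6,\quad q_2=De^{-i\pi/3}. \tag{3}$$
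Fix $\theta_0=0$. The optimal positions share the loop error equally among the three edges, so
$$T=\tfrac13|6+(q_2-6)z_1-q_2z_2|^2.$$
Put $y=\theta_2$, $\delta=\theta_1-\theta_2$ and $t=y-\pi/3$. Write
$$w(y)=D-6e^{-it}=r(y)e^{i\alpha(y)},\qquad r_0=r(0),\qquad\Delta(y)=\alpha(y)-\alpha(0),$$
with $|\alpha|<\pi/2$. Then $T=\frac13|w(0)e^{i\delta}-w(y)|^2$. In the coordinates $y$ and $u=\delta-\Delta(y)$,
$$f_\rho=\tfrac13(r-r_0)^2+\tfrac23rr_0(1-\cos u)+\rho(y)+\rho(\delta)+\rho(y+\delta). \tag{4}$$

The position cost has a second zero at $(y,u)=(2\pi/3,0)$, where the triangle is replaced by its mirror image. This resembles the flip ambiguity of range-only localization [13]. The slope of $\rho_{\rm g}$ keeps growing with the error, and it is large enough to remove this second well. The slope of $\rho_{\rm c}$ is not.

### B. Main result: Reversal of the comparison

**Theorem 1.** For every $D\ge100$, the geodesic penalty robustly beats the chordal penalty on the ideal problem (3).

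Three poses is the fewest possible, since with two poses $f_\rho=\rho(\theta_1)$.

## IV. COMPARING ARBITRARY PENALTIES

Theorem 1 exploits the fact that one penalty is steeper than the other. In general we must detect a difference of either sign, which may be confined to a tiny interval of angles.

### A. Two pose graphs with a common position cost

Let
$$\mathcal I_5=\{(0,1),(1,2),(2,3),(3,4),(3,0),(4,1),(1,3)\},$$
$$\mathcal I_6=\{(0,1),(1,2),(0,2),(0,3),(0,4),(2,5),(3,5),(4,5)\}.$$
The first is an odometry chain with three loop closures. In the second, every measurement $(j,k)$ has $j<k$, as in [1]. Table I names the poses and gives their ground truth positions. Here $h,\gamma\in(0,\pi/4)$, $D$ is large, and $c=\eta e^{i\nu}$ with $\eta>0$ small.

**TABLE I. Ground truth positions before scaling**

| Pose | Index in $\mathcal I_5$ | Position | Index in $\mathcal I_6$ | Position |
|---|---|---|---|---|
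| $o$ | 3 | $-e^{-ih}$ | 0 | $1$ |
| $a$ | 0 | $-De^{i\gamma}$ | 3 | $-De^{i\gamma}$ |
| $b$ | 4 | $-De^{-i\gamma}$ | 4 | $-De^{-i\gamma}$ |
| $m$ | 1 | $0$ | 2 | $-e^{-ih}$ |
| $v$ | 2 | $-e^{-ih}+c$ | 1 | $-e^{-ih}-c$ |
| $s$ | | | 5 | $0$ |

Fix $\theta_o=0$, and write $y=\theta_m$ and $\beta=\theta_v$. Define
$$e_a=De^{i\gamma}(z_a-1),\qquad e_b=De^{-i\gamma}(z_b-1),\qquad e_m=e^{-ih}(z_m-1),$$
and the residual $R=e_m-(e_a+e_b)/2$. For $\mathcal I_5$, let $e_v=c(z_v-z_m)$ and $g=3/5$. For $\mathcal I_6$, let $e_v=c(z_v-1)$ and $g=3/8$.

**Lemma 2.** For both graphs,
$$T=\tfrac14|e_a-e_b|^2+\tfrac13|e_v|^2+g\,|R+e_v/3|^2. \tag{5}$$

In particular, $T$ does not involve $\theta_s$. From now on, $\Theta=(\theta_a,\theta_b,y,\beta)$.

### B. Representing the position cost as a 1D problem

Put $u_a=D\theta_a$ and $u_b=D\theta_b$. In these variables, (5) extends smoothly to $1/D=\eta=0$. With $u_\pm=(u_a\pm u_b)/2$, the limit is
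$$T_\infty=u_-^2\cos^2\gamma+u_+^2\sin^2\gamma+g(\operatorname{Re}e_m+u_-\sin\gamma)^2+g(\operatorname{Im}e_m-u_+\cos\gamma)^2.$$
This is a strictly convex quadratic in $u=(u_a,u_b)$. At its minimizer $u(y)$,
$$gR=k_1\operatorname{Re}e_m+ik_2\operatorname{Im}e_m,\qquad k_1=\frac g{1+g\tan^2\gamma},\quad k_2=\frac g{1+g\cot^2\gamma}.$$
Thus $R\ne0$ for $0<y<2\pi$, and we write $\omega(y)=\arg R$. The minimum value is
$$V(y)=(k_1-k_2)\Big[(\cos(y-h)-\cos h)^2+\mu(1-\cos y)\Big],\qquad\mu=\frac{2k_2}{k_1-k_2}. \tag{6}$$

We can choose $\gamma$ so that a second minimum of $V$ is just about to appear. This is the classical fold, or saddle-node, bifurcation.

**Lemma 3.** For each $h\in(0,\pi/4)$ there are $\gamma^\star\in(0,\pi/4)$ and $y^\star\in(h,2h)$ with the following properties.

1. For $\gamma=\gamma^\star$, the critical points of $V$ are a nondegenerate minimum at $0$, a nondegenerate maximum, and $y^\star$. Also, $V'>0$ on $[h,2h]\setminus\{y^\star\}$.
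2. If $\gamma<\gamma^\star$, then $V'(y^\star)<0$. If $\gamma>\gamma^\star$, then $V'>0$ on $[h,2h]$.
3. For $\gamma=\gamma^\star$, we have $\omega'(y^\star)=1$.

Pose $v$ takes only one, very short, measurement. It barely changes $V$, but it turns with the residual like a weather vane.

**Lemma 4.** Fix $h$ and $\nu$. Take any sequence of parameters with $D\to\infty$, $\eta\to0^+$ and $\gamma\to\gamma^\star$. Every corresponding sequence of second-order points $\Theta\ne0$ of $T$ satisfies
$$(u,y,\beta)\to\big(u(y^\star),\ y^\star,\ \omega(y^\star)-\nu+\pi\big),$$
where the right side is evaluated at $\gamma^\star$. For parameters close enough to this limit, the Hessian of $T$ at $\Theta=0$ is positive definite.

The direction $\nu$ is free. We can therefore make the orientation error of pose $v$ at the fold equal to any chosen angle, in particular one at which the two penalties have different slopes.

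### C. Main result: Any penalty can beat any other

**Theorem 2.** Let $\rho_1\ne\rho_2$ be penalties.

(a) There is an ideal problem on $\mathcal I_5$ on which $\rho_1$ robustly beats $\rho_2$.

(b) If both penalties are regular, there is also such a problem on $\mathcal I_6$.

**Corollary 1.** Let $k\ge1$.

(a) There is an ideal problem with $2k+1$ poses on which geodesic cost has exactly one local minimum and chordal cost has at least $2^k$.

(b) Let $\rho_0,\dots,\rho_l$ be distinct penalties. There is an ideal problem with $4kl+1$ poses on which $F_{\rho_0}$ has exactly one local minimum and each of $F_{\rho_1},\dots,F_{\rho_l}$ has at least $2^k$. If all the penalties are regular, there is also such a problem with $5kl+1$ poses whose measurements all point from lower to higher indices.

## V. EXAMPLES AND DISCUSSION

As $D\to\infty$, the cost (4) at $u=0$ tends to
$$12\big(\cos(y-\pi/3)-\tfrac12\big)^2+2\rho(y).$$
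Numerically, the chordal version has a suboptimal minimum near $y=102^\circ$, between maxima near $83^\circ$ and $235^\circ$. For this 1D function, the region of attraction of that minimum is therefore about 42% of the circle. These numbers are illustrative and are not used in the proofs.

If the same triangle is measured along $(0,2)$ instead of $(2,0)$, then [1] shows that chordal cost beats geodesic cost. So the frame in which one loop closure is measured can decide the comparison. Theorem 2(b) shows that forbidding backward measurements does not restore an ordering.

Theorem 2 also applies when $\rho_2$ is a multiple of $\rho_1$. Any increase or decrease of the weight on a nonzero penalty therefore creates a suboptimal minimum in some problem that had none.

These are worst-case statements about the number of minima. The problems in Theorem 2 are finely tuned to the two penalties, and we do not quantify their size or the noise they tolerate. They do not contradict the advantage of chordal cost seen on benchmarks [3].

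## VI. CONCLUSION

The ordering of geodesic and chordal cost proved in [1] can fail on three poses, even with perfect measurements and spherical covariance. On five poses, no penalty in our class always has at most as many local minima as a different one. A theorem that prefers one penalty on these grounds must therefore restrict the graph or the ground truth, or average over problems. We leave open whether four poses suffice in Theorem 2(a), and whether the result holds in 3D.

## APPENDIX

**Proof of Lemma 1.** Multiplying each position residual in (2) by $-e^{i\phi_j}$ gives the residual in the definition of $T$. Fix one position at $0$. Since the graph is connected, the position cost is a strictly convex quadratic in the others, with a minimizer $p^\star(z)$ that is linear in $z$. Hence $F_\rho$ equals $f_\rho(\Theta)$ plus a positive definite quadratic form in $p-p^\star(z)$, which gives the correspondence. The optimal residuals are linear in $z$ and vanish at $z=\mathbf 1$, which gives $Q$. ∎

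**Proof of Theorem 1.** We have $0.94D\le r\le1.06D$ and $|w'|=|w''|=6$. Hence
$$rr_0\ge8836,\qquad|r'|\le6,\qquad|\Delta'|\le0.064,\qquad|\Delta''|\le0.07.$$
From $r^2=D^2+36-12D\cos t$,
$$r'=\frac{6D\sin t}r,\qquad r''=\frac{6D\cos t-r'^2}r,\qquad r-r_0=\frac{12D(\frac12-\cos t)}{r+r_0}. \tag{7}$$
Thus $\frac13(r-r_0)r'=\kappa\,\ell(t)$, where
$$\ell(t)=(\tfrac12-\cos t)\sin t,\qquad\kappa=\frac{24D^2}{r(r+r_0)}\in[10.6,\,13.6].$$

*Geodesic cost.* At a local minimum, let $y,\delta,x\in[-\pi,\pi]$ represent $\theta_2$, $\theta_1-\theta_2$ and $\theta_1$. Continue these representatives smoothly, and put $\tilde f=T+y^2+\delta^2+x^2$. Then $\tilde f\ge f_{\rho_{\rm g}}$, with equality at our point. So it is a second-order point of $\tilde f$, even if it lies on a corner of $f_{\rho_{\rm g}}$. We show that it must be the origin.

The conditions in $u$ are
$$rr_0\sin u=-3(x+\delta),\qquad rr_0\cos u\ge-6.$$
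They force $|u|\le0.0022$ modulo $2\pi$. For this representative, $\delta=u+\Delta(y)$ and $|u|\le0.00035|x+\delta|$. Combining these with $|\Delta(y)|\le0.064|y|$ and $|x|\le|y|+|\delta|$ gives
$$|\delta|\le0.065|y|,\qquad|x+\delta|\le1.13|y|,\qquad r_0(1-\cos u)\le r_0\sin^2u\le10^{-4}|y|.$$
In particular, $y=0$ implies that the point is the origin. Suppose $y\ne0$. Then
$$G:=\tfrac12\partial_y\tilde f=\kappa\ell(t)+y+x+E,\qquad E=(x+\delta)\Delta'+\tfrac13r'r_0(1-\cos u),$$
and $|E|\le0.075|y|$. So $G=\kappa\ell(t)+\lambda y$ with $\lambda\in[-0.14,2.14]$. If $|y|\le2.9$, then $x=y+\delta$ and $\lambda\ge1.86$. There are five cases.

1. *$0<y\le2.9$.* Here $\ell(t)\ge0$ unless $0<t<\pi/3$. On that interval, $-\ell(t)\le\min(t/2,\,0.19)$, since the maximum of $-\ell$ is $0.184\ldots$, attained at $\cos t=(1+\sqrt{33})/8$. As $y=t+\pi/3$, it follows that $-\ell(t)\le0.134y$. Hence $G\ge(1.86-13.6\cdot0.134)y>0$.

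2. *$2.9<y\le\pi$.* Here $\pi/2<t\le2\pi/3$, so $\ell(t)\ge0.43$. Hence $G\ge10.6\cdot0.43-0.14\pi>0$.

3. *$-2\pi/3\le y<0$.* Here $\ell(t)\le0$, so $G<0$.

4. *$y=-2\pi/3-\tau$ with $\pi/6\le\tau\le\pi/3$.* Here $\ell(t)=(\frac12+\cos\tau)\sin\tau$. This is concave in $\tau$ and exceeds $0.68$ at both ends. Hence $G\ge10.6\cdot0.68-2.14\pi>0$.

5. *$y=-2\pi/3-\tau$ with $0<\tau<\pi/6$.* Here $r\ge D$, and (7) gives $|r'|\le3$, $r''\le-4.9$ and $r-r_0\ge7.7$. Therefore
$$\begin{aligned}\tfrac12\partial_y^2\tilde f&=\tfrac13\big(r'^2+(r-r_0)r''+r''r_0(1-\cos u)\big)+1+(1+\Delta')^2+\Delta'^2+(x+\delta)\Delta''\\&\le\tfrac13(9-7.7\cdot4.9)+2.14+0.44<0.\end{aligned}$$

Each case contradicts the second-order conditions. So the origin is the only local minimum.

*Chordal cost.* Minimize (4) over the compact band $\pi/2\le y\le2\pi/3$, with $u$ free on the circle. At a minimizer, the conditions in $u$ give $rr_0|\sin u|\le6$ and $rr_0\cos u\ge-6$. Hence $|u|\le0.0007$, $|\delta|\le0.14$ and $r_0(1-\cos u)\le10^{-4}$. It follows that
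$$\tfrac12\partial_yf_{\rho_{\rm c}}=\kappa\ell(t)+\sin y+(1+\Delta')\sin(y+\delta)+E_{\rm c},\qquad|E_{\rm c}|\le0.01.$$
At $y=\pi/2$ we have $r,r_0<D$, so $\kappa>12$, and $\ell=-(\sqrt3-1)/4$. The derivative above is then less than $-2.19+1+1.064+0.01<0$. At $y=2\pi/3$ we have $\ell=0$, and it is positive.

So every minimizer is interior to the band. It is a local minimum of $f_{\rho_{\rm c}}$ with positive cost, and hence suboptimal.

*Robustness.* The chordal minimum over the band is positive and strictly below the minimum over the boundary of the band. So a suboptimal minimum survives small noise.

For geodesic cost, take local minima along a sequence of noise values tending to zero. Pass to a subsequence on which the points and their three wrapped errors converge. The limit is a second-order point of a function $\tilde f$ as above, so it is the origin. The noise-free Hessian at the origin is positive definite, so slightly perturbed costs are strictly convex on a fixed ball around it. They therefore have exactly one local minimum. ∎

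**Proof of Lemma 2.** For weights $g_1,g_2>0$ and $\bar d=(g_1d_1+g_2d_2)/(g_1+g_2)$,
$$g_1|\xi-d_1|^2+g_2|\xi-d_2|^2=(g_1+g_2)|\xi-\bar d|^2+\frac{g_1g_2}{g_1+g_2}|d_1-d_2|^2.$$
So position terms combine like springs in parallel and in series. We measure each predicted displacement relative to its true value.

The paths through $a$ and $b$ each have weight $1/2$, and they predict $e_a$ and $e_b$. Together they contribute $\frac14|e_a-e_b|^2$ and a spring of weight $1$ predicting $(e_a+e_b)/2$.

The edge between $o$ and $m$ has weight $1$. The path through $v$ has weight $1/2$, and its prediction for $p_m-p_o$ exceeds that of the edge by $e_v$. Together they contribute $\frac13|e_v|^2$ and a spring of weight $3/2$.

In $\mathcal I_5$, this spring predicts $e_m+e_v/3$, and the remaining loop has weight $(1+\frac23)^{-1}=\frac35$. In $\mathcal I_6$, it predicts $e_v/3$ and is in series with the edge $(m,s)$, which predicts $e_m$. The loop then has weight $(1+\frac23+1)^{-1}=\frac38$. In both cases the loop error is $R+e_v/3$. ∎

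**Proof of Lemma 3.** On $[h,2h]$, (6) gives
$$V'=(k_1-k_2)\,(\mu-N(y))\sin y,\qquad N(y)=\frac{2(\cos(y-h)-\cos h)\sin(y-h)}{\sin y}.$$
The function $N$ vanishes at both ends and is positive between them. Let $y^\star$ maximize it. As $\gamma$ runs over $(0,\pi/4)$, $\mu$ increases strictly from $0$ to $\infty$. Define $\gamma^\star$ by $\mu=N(y^\star)$. This gives property 2.

Now let $\gamma=\gamma^\star$. The function $V'$ is a nonzero trigonometric polynomial of degree two, so it has at most four zeros per period, counted with multiplicity. It has a zero of even order at $y^\star$, through which $V$ increases. It also vanishes at the global minimum $0$ and at a global maximum. These must be all its zeros, and the last two must be simple. Since $V'$ is nonnegative on $[h,2h]$ and positive at its ends, property 1 follows.

Finally, differentiating $T_\infty$ in $y$ at $u=u(y)$ gives
$$V'(y)=-2g|R|\sin(y-h-\omega(y)).$$
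Since $V'(y^\star)=V''(y^\star)=0$ and $R\neq0$, we obtain $\omega'(y^\star)=1$. ∎

**Proof of Lemma 4.** We use the standard optimality conditions for phase synchronization (see, e.g., [7]). At a second-order point, for each $j\in\{a,b,m,v\}$,
$$(Qz)_j=\lambda_jz_j\ \text{ with }\lambda_j\in\mathbb R,\qquad\partial_{\theta_j}^2T=2(Q_{jj}-\lambda_j)\ge0.$$
Also, $|\lambda_j|\le\sqrt{Q_{jj}T}$ by the Cauchy–Schwarz inequality. Since $Q\mathbf 1=0$ and $z_o=1$,
$$T=\operatorname{Re}\,(z-\mathbf 1)^*Qz=\tfrac12\sum_{j\in\{a,b,m,v\}}\lambda_j|z_j-1|^2. \tag{8}$$
By (5),
$$Q_{aa}=Q_{bb}=\tfrac{1+g}4D^2,\qquad Q_{mm}=O(1),\qquad Q_{vv}=(\tfrac13+\tfrac g9)\eta^2\le\tfrac25\eta^2.$$

*Boundedness.* Let $S^2=|e_a|^2+|e_b|^2$. Equations (5) and (8) give
$$\tfrac g2S^2-O(S)\le T\le\tfrac{1+g}8S^2+O(1).$$
As $g>1/3$, $S$ is bounded. Taking $\theta_a,\theta_b\in[-\pi,\pi]$, so is $u$.

Now $T\to T_\infty$ in $C^2$ on compact sets. So each limit point of $X=(u,y)$ is a second-order point of $T_\infty$ at $\gamma^\star$. By Lemma 3, it is either $0$ or $(u(y^\star),y^\star)$.

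*The limit $X=0$ is impossible.* Let $T_0$ be (5) with $e_v=0$. Then $T_0\le2T$. The function $T_0$ has a zero minimum at $X=0$, and it converges in $C^2$ to $T_\infty$, whose Hessian at $0$ is positive definite. So on a fixed neighborhood of $X=0$, with a constant $C$ independent of the parameters,
$$|X|^2\le CT,\qquad|e_v|^2\le3T. \tag{9}$$
For fixed $D$ and $\eta>0$, these inequalities give quadratic growth of $T$ at $\Theta=0$. This proves the claim about the Hessian.

Suppose $X\to0$ along a subsequence, so that $T\to0$. By (9), the $v$ term of (8) is at most
$$\tfrac15\big(|e_v|+\eta|z_m-1|\big)^2\le\big(\tfrac35+o(1)\big)T.$$
Each other term is at most $\frac12\sqrt{Q_{jj}T}\,|z_j-1|^2=O(\sqrt T\,|X|^2)=O(T^{3/2})$. Hence $T\le(\frac35+o(1))T$, and eventually $T=0$. Then (9) gives $\Theta=0$, a contradiction.

*The angle $\beta$.* We now know that $X\to(u(y^\star),y^\star)$, where $R\ne0$. From (5), with $\omega=\arg R$,
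$$\begin{aligned}\eta^{-1}\partial_\beta T&=-\tfrac{2g}3|R|\sin(\beta+\nu-\omega)+O(\eta),\\ \eta^{-1}\partial^2_\beta T&=-\tfrac{2g}3|R|\cos(\beta+\nu-\omega)+O(\eta).\end{aligned} \tag{10}$$
The first is zero and the second is nonnegative. So $\beta+\nu-\omega\to\pi$ modulo $2\pi$. ∎

The next proposition handles $\theta_s$ in Theorem 2(b).

**Proposition 1.** Let $\rho$ be regular. For all $x\in\mathbb R^3$ near $0$, the function $\theta\mapsto\sum_{j=1}^3\rho(\theta-x_j)$ has exactly one local minimum on the circle. Its location is a $C^1$ function of $x$, and its value $\Pi_\rho(x)$ is $C^2$.

*Proof.* By (1), both one-sided derivatives vanish at any local minimum. Since $\rho'>0$ on $(0,\pi)$, local minima can accumulate only at $0$ or $\pi$ as $x\to0$.

Consider $\theta$ near $\pi$. If $\rho'(\pi^-)>0$, each one-sided derivative is a sum of three numbers close to $\pm\rho'(\pi^-)$, so it is nonzero. Otherwise, $\rho$ is $C^2$ across $\pi$ with $\rho''(\pi)<0$, and the sum is strictly concave. In neither case is there a local minimum.

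Near $0$, the sum has positive second derivative. The implicit function theorem gives a unique minimizer $\theta(x)$, which is $C^1$. Then $\partial_j\Pi_\rho=-\rho'(\theta(x)-x_j)$ is $C^1$ too. ∎

**Proof of Theorem 2.** We scale the positions of Table I by $L$ and put $\varepsilon=L^{-2}$. Up to a constant factor, the reduced cost is $T+\varepsilon W_\rho$. We choose $h$ and $\nu$ first, then $D$ and $\eta$, then $\varepsilon$, and finally $\gamma$.

*Step 1: the angular cost.* For $\mathcal I_5$,
$$W_\rho=\rho(\beta)+\rho(\beta-y)+B_\rho(\theta_a,\theta_b,y), \tag{11}$$
where $B_\rho=\rho(y)+\rho(\theta_a)+\rho(\theta_b)+\rho(y-\theta_a)+\rho(y-\theta_b)$.

For $\mathcal I_6$, when $(\theta_a,\theta_b,y)$ is near $0$, Proposition 1 eliminates $\theta_s$ without changing the number of local minima. We again obtain (11), now with $B_\rho=\rho(y)+\rho(\theta_a)+\rho(\theta_b)+\Pi_\rho(\theta_a,\theta_b,y)$.

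In both cases $\nabla B_\rho(0)=0$. For some $\delta_1>0$, both functions $W_{\rho_1}$ and $W_{\rho_2}$ in (11) have locally Lipschitz gradients on
$$\Omega=\{|\theta_a|,|\theta_b|,|y|<\delta_1,\ |\beta|<\pi,\ |\beta-y|<\pi\}.$$

The function $\psi=\rho_2'-\rho_1'$ is odd and continuous on $(-\pi,\pi)$, and it is not identically zero. So $\psi(\beta^\star)<0$ for some $\beta^\star\in(-\pi,\pi)$. Choose $h$ so small that, for all $y\in[0,2h]$,
$$(0,0,y,\beta^\star)\in\Omega,\qquad\psi(\beta^\star)+\partial_y(B_{\rho_2}-B_{\rho_1})(0,0,y)<0. \tag{12}$$
Take $\gamma^\star$ and $y^\star$ from Lemma 3, and set $\nu=\omega(y^\star)+\pi-\beta^\star$.

*Step 2: a curve through the fold.* Let $Z=(u_a,u_b,\beta)$ and $Z^\star=(u(y^\star),\beta^\star)$. The equations
$$\nabla_uT=0,\qquad\eta^{-1}\partial_\beta T=0$$
extend smoothly to $1/D=\eta=0$. In that limit they hold at $(Z^\star,y^\star,\gamma^\star)$. Their Jacobian in $Z$ there is block triangular. By (10), its diagonal blocks are $\nabla_u^2T_\infty\succ0$ and $\frac{2g}3|R|>0$.

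By the implicit function theorem, there is a unique solution $Z(y)$ in a fixed neighborhood of $Z^\star$. It exists for $(\gamma,1/D,\eta)$ near $(\gamma^\star,0,0)$ and for $y$ in a compact interval $J\subset(h,2h)$ with $y^\star$ in its interior. It is smooth in all these variables. Let $\Theta(y)$ be the corresponding curve, and let $\tilde V(y)=T(\Theta(y))$.

For small $\eta>0$, we have $\nabla_Z^2T\succ0$ along the curve. Indeed, its $u$ block is uniformly positive definite, its mixed entries are $O(\eta)$, and its $\beta$ entry is at least a positive multiple of $\eta$.

At $(\gamma^\star,0,0)$, the curve is $\Theta(y)=(0,0,y,\omega(y)-\nu+\pi)$. Since $\omega'(y^\star)=1$, the term $\rho(\beta-y)$ of (11) has zero derivative along it at $y^\star$. So (12) says that
$$\frac d{dy}\big(W_{\rho_2}-W_{\rho_1}\big)(\Theta(y))<0 \tag{13}$$
at that point. Shrink $J$ and the parameter neighborhood so that (13) holds throughout and the curve stays in $\Omega$.

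By Lemma 4, we can shrink the parameter neighborhood again so that $\nabla^2T(0)\succ0$ and every nonzero second-order point of $T$ equals $\Theta(y)$ for some $y$ interior to $J$.

Now choose a short interval $\Gamma=[\gamma_-,\gamma_+]$ with $\gamma^\star$ in its interior. By Lemma 3, it can be chosen so that:

- $V>0$ on $J$, and $V'>0$ at both ends of $J$, for all $\gamma\in\Gamma$;
- $\min_JV'$ is negative at $\gamma_-$ and positive at $\gamma_+$.

Since $\tilde V\to V$ in $C^1$, we can fix $D$ large and $\eta>0$ small so that $\tilde V$ has the same properties. All estimates below are uniform in $\gamma\in\Gamma$.

*Step 3: locating all local minima.* Let $\rho$ be $\rho_1$ or $\rho_2$. The function $\rho$ is Lipschitz and satisfies (1). Taking first and second differences at a local minimum of the reduced cost therefore gives
$$|\nabla T|\le C\varepsilon,\qquad\nabla^2T\succeq-C\varepsilon I.$$
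For $\mathcal I_6$, we hold $\theta_s$ fixed here, so this holds on the whole torus. By compactness, as $\varepsilon\to0$, local minima can accumulate only at second-order points of $T$.

Fix a small ball around $0$ on which $\nabla^2T\succ0$. Fix also a thin tube $\{y\in J,\ |Z-Z(y)|\le\delta_2\}$ on which $\nabla_Z^2T\succ0$. Take both to be compact subsets of $\Omega$. For small $\varepsilon$, every local minimum lies in the interior of the ball or of the tube.

The gradient of $W_\rho$ is Lipschitz on these sets. So for small $\varepsilon$, the cost is strictly convex on the ball, and its only local minimum there is $0$.

Likewise, the cost is strongly convex in $Z$ on each cross-section of the tube. Its minimizer there is $Z(y)+O(\varepsilon)$ and is continuous in $(y,\gamma)$. Let $U_\rho(y)$ be the minimum value. Local minima interior to the tube correspond exactly to local minima of $U_\rho$ interior to $J$.

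Use the coordinates $y$ and $\zeta=Z-Z(y)$. Since $\nabla_\zeta T=0$ at $\zeta=0$ for every $y$,
$$\partial_yT=\tilde V'(y)+O(|\zeta|^2),\qquad\partial_yW_\rho=\frac d{dy}W_\rho(\Theta(y))+O(|\zeta|).$$
By the envelope theorem, $U_\rho'$ exists, is continuous in $(y,\gamma)$, and satisfies
$$U_\rho'(y)=\tilde V'(y)+\varepsilon\frac d{dy}W_\rho(\Theta(y))+O(\varepsilon^2). \tag{14}$$

*Step 4: choosing $\gamma$.* Let $M_j(\gamma)=\min_JU'_{\rho_j}$, which is continuous in $\gamma$. By (13) and (14), there is $c_0>0$ such that $M_1-M_2\ge2c_0\varepsilon$ on $\Gamma$ for all small $\varepsilon$. For small $\varepsilon$, both $M_j$ are also negative at $\gamma_-$ and positive at $\gamma_+$.

Choose $\gamma$ with $M_1+M_2=0$. Then
$$M_1\ge c_0\varepsilon,\qquad M_2\le-c_0\varepsilon. \tag{15}$$
The function $U_{\rho_1}$ is strictly increasing, so the ground truth is the only local minimum for $\rho_1$.

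The derivative $U'_{\rho_2}$ is negative somewhere in $J$ and positive at the right end of $J$. So $U_{\rho_2}$ has an interior local minimum. Its cost is at least $\min_J\tilde V>0$, so it is suboptimal.

*Step 5: robustness.* Perturb each measurement by at most $\varepsilon^2$. This changes $T$ by $O(\varepsilon^2)$ in $C^2$, and it shifts the arguments of $\rho$ and $\Pi_\rho$ by $O(\varepsilon^2)$.

The localization and convexity arguments of Step 3 still apply, so the ball contains at most one local minimum. Equation (14) holds with the same first two terms. If $\varepsilon$ was chosen small enough, $M_1$ and $M_2$ therefore keep the signs given by (15). The cost at the ground truth is $O(\varepsilon^2)$, while on the tube it stays bounded away from zero. Both conclusions of Step 4 follow as before. ∎

**Proof of Corollary 1.** Join several ideal problems in a chain, identifying the last pose of each with the first pose of the next. Rotate each block's ground truth positions about the shared pose so that no two positions coincide.

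The configurations of the blocks, each taken modulo rigid motions, are independent coordinates for the whole problem. The cost is the sum of the block costs. So a configuration is a local minimum exactly when each block is at a local minimum, and the numbers of local minima multiply.

For (a), use $k$ copies of (3). For (b), use $k$ copies of a problem from Theorem 2 on which $\rho_0$ beats $\rho_j$, for each $j=1,\dots,l$. Every block has exactly one local minimum for $\rho_0$. For $\rho_j$, every block has at least one, and $k$ blocks have at least two. ∎
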